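# Outrunning the Centralized Gradient Flow with Slow Poisson Channels: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed gradient flow of Weber, Strachan and Ebenbauer, each agent sees its neighbours through sample-and-hold channels refreshed at Poisson times. Fast channels recover any convergence rate below that of the centralized flow. We ask whether slowing selected channels can exceed that rate, with the algorithm unchanged. For generic quadratic costs and scalar agents, it can exactly when the signed coupling graph is frustrated. We find the exact minimal Poisson traffic for a prescribed speed-up. We also show that, for any fixed number $n\ge3$ of scalar agents, the largest mean-square speed-up at condition number $\kappa$ is $\Theta(\kappa^{1/3})$. For growing networks, we obtain nearly matching bounds of order $\min\{(n^2\kappa)^{1/3},\kappa\}$.

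## I. Introduction

When an optimization problem is spread over processors, sensors or neuromorphic tiles, each unit computes with outdated information about the others. Weber, Strachan and Ebenbauer [1] model this by giving every directed link its own Poisson clock. For a quadratic cost whose Hessian has smallest eigenvalue $\mu$, they prove that sufficiently fast clocks give any mean-square decay rate below the centralized rate $2\mu$. A comment after their theorem treats the centralized rate as a ceiling, and their outlook proposes redesigning the algorithm to pass it.

Their model, however, has one free rate per link, and their experiments set all rates equal. This suggests a question: *can the rates alone make the distributed flow faster than the centralized one, and by how much?*

Outdated information is known to help in other models. A common delay can accelerate $\dot x(t)=-Qx(t-\tau)$, by a factor of at most $\mathrm e$ [2]. Asynchrony can act like momentum in stochastic gradient descent [3]. Non-reversible drifts [4] and heterogeneous parameters [5] can also improve decay rates. In the flow of [1], an agent never sees its own state delayed, and there is no gain or drift to design. Moreover, lag can only be introduced together with sampling noise. Exact mean-square stability tests exist for such systems [6], but we know of no result on the best rate obtainable by choosing the clocks.

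We answer the question in four parts.

*When acceleration occurs:* For generic problems with scalar agents, it is possible exactly when the coupling graph is frustrated. Equal rates never produce it.

*The price of acceleration:* A decay rate $\beta>2\mu$ requires Poisson traffic of at least $\beta(\beta/\mu-1)^2$. This bound is sharp for every $\beta>2\mu$.

*The cube-root law:* Even with unlimited traffic, the speed-up is $O((n^2\kappa\log n)^{1/3})$. For every $\varepsilon>0$ and $n^{1+\varepsilon}\le\kappa$, with $n$ large in terms of $\varepsilon$, this order is attained up to the logarithm.

*Bounded rates suffice:* Three agents attain order $\kappa^{1/3}$ for almost every eigenbasis and a suitable spectrum, with all rates comparable to the norm of the Hessian.

Our tools have well-known origins. Mean-square stability as an $H_2$ gain condition goes back to [7]. Communication limits were derived from interpolation constraints on closed-loop transfer functions in [8], [9]. We also use an argument of Kahan [10] on nearly Hermitian matrices.

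## II. Preliminaries

### A. Graph-Theoretic Notation

Let $Q=Q^\top\succ0$ be the Hessian of the cost, with blocks $Q_{ij}\in\mathbb R^{d_i\times d_j}$ for $i,j=1,\dots,n$, and let $d=\sum_i d_i$. The agents are *scalar* if all $d_i=1$. There is a channel $k=(j,i)$ from agent $j$ to agent $i\ne j$ whenever $Q_{ij}\neq0$. We write

$$
\mu=\lambda_{\min}(Q),\qquad L=\max_i\sum_j\|Q_{ij}\|,\qquad \kappa=\frac L\mu,\qquad K=\sum_{\text{channels }(j,i)}d_j .
$$

Since $\|Q\|\le L\le n\|Q\|$, for fixed $n$ the quantity $\kappa$ is the usual condition number up to a constant.

For scalar agents, $Q$ is *frustrated* if some cycle of its undirected graph has an odd number of edges with $Q_{ij}>0$. By Harary's theorem [11], $Q$ is not frustrated exactly when changing the signs of some coordinates makes all off-diagonal entries nonpositive.

### B. The Poisson Jump-driven Gradient Flow

We study [1, Definition 4] with drift-free channels. With the minimizer moved to the origin, it reads

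$$
dx_i=-\Big(Q_{ii}x_i+\sum_{j\ne i}Q_{ij}z_{(j,i)}\Big)dt,\qquad dz_{(j,i)}=(x_j-z_{(j,i)})\,dN_{(j,i)}. \tag{1}
$$

The $N_k$ are independent Poisson processes with rates $\lambda_k>0$. We also allow *ideal* channels, for which $z_{(j,i)}\equiv x_j$. If all channels are ideal, (1) is the centralized flow $\dot x=-Qx$.

Stack the copies held by the Poisson channels into $z$. Let $C$ select the sender block of each such channel, so that $e=Cx-z$ collects the copy errors. Let $E$ place $Q_{ij}e_{(j,i)}$ in block $i$, and let $\Lambda=\operatorname{diag}(\lambda_{(j,i)}I_{d_j})$. The *traffic* $\operatorname{tr}\Lambda$ is the mean number of scalars sent per unit time over Poisson channels.

Between jumps, $\dot x=-Qx+Ee$ and $\dot e=C\dot x$. A jump of $N_k$ resets $e_k$ to zero. The mean of $X=(x,e)$ therefore evolves with the matrix

$$
A=\begin{bmatrix}-Q&E\\-CQ&CE-\Lambda\end{bmatrix}.
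$$

For $V(X)=X^\top PX$, let $P_k$ be the diagonal block of $P$ belonging to $e_k$. The generator is

$$
\mathcal LV=2X^\top PAX+\sum_k\lambda_k\,e_k^\top P_ke_k. \tag{2}
$$

### C. Stability Concepts

**Definition 1 (Decay rate and speed-up).** The *decay rate* $\beta^*$ is the supremum of all $\beta$ for which there is an $\alpha$ with $\mathbb E\|X(t)\|^2\le\alpha\,\mathrm e^{-\beta t}\|X(0)\|^2$ for all $X(0)$ and $t\ge0$. The *speed-up* is $\beta^*/(2\mu)$.

**Lemma 1.**

(a) If a positive definite quadratic form $V$ satisfies $\mathcal LV\le-\beta V$, then $\beta^*\ge\beta$. Conversely, if $0<\beta<\beta^*$, then such a $V$ exists and $A+\frac\beta2I$ is Hurwitz.

(b) $\beta^*\le\lambda_k$ for every Poisson channel $k$.

(c) If $0<\beta<\beta^*$, then the decay rate remains at least $\beta$ when the ideal channels are given sufficiently large finite rates.

Part (c) follows the argument of [1, Theorem 1]. It shows that any speed-up obtained with ideal channels can be approached in the original model, where all rates are finite.

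## III. Main Results

All proofs are in the appendices. The following heuristic motivates the statements. A channel lags by $1/\lambda_k$ on average, so slow motions approximately satisfy

$$
(I-E\Lambda^{-1}C)\,\dot x=-Qx .
$$

The rates thus act as a preconditioner, which need not be symmetric. They can nearly cancel the friction along the slowest eigenvector, but doing so amplifies the sampling noise.

### A. When Slow Channels Accelerate

**Theorem 1.** Consider the flow (1).

(a) If all channels have the same rate, then $\beta^*\le2\mu$.

(b) If the agents are scalar and $Q$ is not frustrated, then $\beta^*\le2\mu$ for all rates.

(c) Let the agents be scalar and $Q$ frustrated. Suppose that $\mu$ is simple and that its unit eigenvector $u$ has no zero entry. Then some channel $(j,i)$ has $w:=Q_{ij}u_iu_j>0$. If this channel has rate $\lambda$ and all others are ideal, then for all sufficiently large $\lambda$,

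$$
\beta^*\ge2\mu+\mu w/\lambda .
$$

**Remark 1.** The assumptions on $\mu$ and $u$ hold for almost every $Q$. The ceiling mentioned in [1] is therefore correct for the equal rates simulated there, but fails for almost every frustrated problem. The theorem of [1] is unaffected.

### B. The Price of Acceleration

**Theorem 2.**

(a) For all $Q$, all block sizes and all rates, $\beta^*>2\mu$ implies

$$
\operatorname{tr}\Lambda\ \ge\ \beta^*\Big(\frac{\beta^*}{\mu}-1\Big)^2. \tag{3}
$$

(b) Let $\beta>2\mu>0$ and $\lambda>\beta(\beta/\mu-1)^2$. There is a problem with three scalar agents and $\lambda_{\min}(Q)=\mu$ for which one channel of rate $\lambda$, with the others ideal, gives $\beta^*\ge\beta$.

**Remark 2.** The bound involves neither $n$ nor $L$. Its cause is that the slow eigenvalue $-\mu$ survives as a *zero* of the transfer function from sampling noise to copy errors. Once normalized, this function equals the identity at $0$ and is singular at $-\mu$. Such a rapid change forces a large noise gain.

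### C. The Cube-Root Law

Inequality (3) leaves open whether more traffic buys an arbitrary speed-up. It does not, because very fast channels behave like ideal ones.

**Theorem 3.**

(a) Let $K\ge1$ and $\ell=1+2\lceil\log_2(d+K)\rceil$. For all $Q$, all block sizes and all rates,

$$
\frac{\beta^*}{2\mu}\le2\min\big\{(K\kappa\ell)^{1/3},\ \kappa\big\}.
$$

(b) For every integer $p\ge2$ there is $c_p>0$ with the following property. For all $n\ge p+1$ and $\kappa_0\ge1$, there are a problem with $n$ scalar agents and $\kappa\le\kappa_0$, and finite rates, such that

$$
\frac{\beta^*}{2\mu}\ge c_p\min\big\{(n^2\kappa_0)^{1/3},\ \kappa_0^{1-1/p}\big\}.
$$

Let $\sigma(n,\kappa_0)$ be the supremum of the speed-up over all problems with $n$ scalar agents and $\kappa\le\kappa_0$, and over all finite rates. Since $K\le n(n-1)$, Theorems 1 and 3 give the following.

**Corollary 1.** We have $\sigma(2,\kappa)=1$, and $\sigma(n,\kappa)=\Theta(\kappa^{1/3})$ for every fixed $n\ge3$. For fixed $a>0$ and $\kappa\to\infty$,

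$$
\sigma(\lceil\kappa^a\rceil,\kappa)=\kappa^{\min\{(1+2a)/3,\ 1\}+o(1)}.
$$

For $a>1/4$, this exceeds the factor $\sqrt\kappa$ associated with momentum methods. There is no conflict with oracle lower bounds, since $\sigma$ is a best case over $Q$ and the rates depend on $Q$.

The construction behind Theorem 3 uses tailored eigenvectors and some very fast channels. For three agents, neither is needed.

**Theorem 4.** Let $(u,v,g)$ be an orthonormal basis of $\mathbb R^3$ such that $u$ and $g$ have no zero entry. There is $c\in(0,1)$, depending only on the basis, with the following property. Let

$$
Q=\mu\,uu^\top+\nu\,vv^\top+gg^\top,\qquad 0<\mu\le c\nu,\qquad \nu^3\le c\mu,
$$

and put $r=\sqrt{\mu\nu}$. Then the six channels can be given rates in $[c,1/c]$ such that

$$
\mathbb E\|X(t)\|^2\le(cr)^{-1}\mathrm e^{-crt}\|X(0)\|^2 .
$$

**Remark 3.** For $\nu=(c\mu)^{1/3}$, relative accuracy $\varepsilon$ is reached in time $O(\kappa^{2/3}\log(\kappa/\varepsilon))$, with the same order of expected messages. From its worst initial condition, the centralized flow needs time of order $\kappa\log(1/\varepsilon)$. In particular, (3) has the correct order even when every link counts toward the traffic.

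## IV. Numerical Example

Consider three scalar agents with

$$
Q=\begin{bmatrix}3367&3300&3333\\3300&3367&3333\\3333&3333&3334\end{bmatrix}.
$$

The eigenvalues are $1$, $67$ and $10^4$, with eigenvectors $(1,1,-2)$, $(1,-1,0)$ and $(1,1,1)$. The centralized decay rate is $2$. Give channel $(1,2)$ the rate $\lambda=800$ and keep the others ideal.

The decay rate can be bracketed without simulation. The transfer function $H$ of Appendix A satisfies

$$
H(s-4)=\frac{s^3+10056s^2+599571s-1889244}{s^4+10852s^3+19494147s^2+36175572s+78696576}.
$$

The denominator is the characteristic polynomial of $A+4I$, and it passes the Routh–Hurwitz test. Write $b_i$ and $a_i$ for the coefficients of $s^i$ in the numerator and denominator. The standard fourth-order $H_2$ formula gives

$$
\|H\|_8^2=\frac{a_1a_2-a_0a_3+(b_2^2-2b_1)a_1+(b_1^2-2b_0b_2)a_3+b_0^2(a_2a_3-a_1)/a_0}{2(a_1a_2a_3-a_0a_3^2-a_1^2)}\approx1.192\cdot10^{-3}.
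$$

Hence $\lambda\|H\|_8^2\approx0.954<1$, and Lemma 5(a) gives $\beta^*\ge8$. Since $10\cdot9^2>800$, Theorem 2 gives $\beta^*<10$. Degrading one link thus multiplies the decay rate by a factor between four and five.

## V. Discussion, Conclusion & Outlook

The communication rates of a Poisson-sampled gradient flow are design parameters, and the fastest choice is generally not the best. Frustration decides whether they can accelerate the flow, and the sampling noise limits the gain to a cube-root law.

The large speed-ups require widely spread spectra and rates tuned with knowledge of the slow eigenvectors. We have not shown how agents could find such rates locally. A factor $(\log n)^{1/3}$ separates the bounds of Theorem 3, and for $n$ near or above $\kappa$ we determine only the exponent. Leaky channels and almost-sure decay rates are natural next cases.

## References

[1] M. Weber, J. P. Strachan, C. Ebenbauer, "A Poisson jump-driven SDE approach to distributed gradient descent with sparse communication," arXiv:2511.06379, 2025.

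[2] H. Moradian, S. S. Kia, "On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems," arXiv:1812.04030, 2018.

[3] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton Conference*, 2016.

[4] C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu, "Accelerating Gaussian diffusions," *Ann. Appl. Probab.*, vol. 3, 1993.

[5] A. N. Montanari, P. Zanin, A. E. Motter, "Disorder-promoted stability," arXiv:2609.25226, 2026.

[6] D. Antunes, J. P. Hespanha, C. Silvestre, "Impulsive systems triggered by superposed renewal processes," *IEEE CDC*, 2010.

[7] J. C. Willems, G. L. Blankenship, "Frequency domain stability criteria for stochastic systems," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[8] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[9] J. H. Braslavsky, R. H. Middleton, J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

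[10] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 48, 1975.

[11] F. Harary, "On the notion of balance of a signed graph," *Michigan Math. J.*, vol. 2, 1953.

## Appendix A: Lemmata

Scalars added to matrices stand for multiples of the identity. Let $B=[0\ \ I]^\top$, so that $e=B^\top X$. Define

$$
h(t)=B^\top\mathrm e^{At}B,\qquad H(s)=B^\top(s-A)^{-1}B,
$$

$$
F(s)=s+Q-sE(s+\Lambda)^{-1}C,\qquad G(s)=s+\Lambda-sC(s+Q)^{-1}E .
$$

Subtracting $C$ times the first block row of $s-A$ from the second turns the latter into $[-sC\ \ \ s+\Lambda]$. Schur complements then give

$$
\det(s-A)=\det(s+\Lambda)\det F(s)=\det(s+Q)\det G(s),\qquad H=G^{-1}. \tag{4}
$$

Direct inversion gives

$$
-A^{-1}=\begin{bmatrix}Q^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}Q^{-1}E\\I\end{bmatrix}\Lambda^{-1}\begin{bmatrix}-C&I\end{bmatrix}. \tag{5}
$$

A *single-channel system* has scalar agents, rate $\lambda$ on channel $(1,2)$, and all other channels ideal. If $Q=U\operatorname{diag}(\mu_l)U^\top$ with $U$ orthogonal, then

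$$
G(s)=s+\lambda-\sum_l\frac{w_ls}{s+\mu_l}=s+\lambda+\sum_l\frac{w_l\mu_l}{s+\mu_l},\qquad w_l=Q_{21}U_{1l}U_{2l}, \tag{6}
$$

where we used $\sum_lw_l=0$. For such a system with $A+\beta/2$ Hurwitz, put

$$
\|H\|_\beta^2=\int_0^\infty\mathrm e^{\beta t}h(t)^2dt=\frac1{2\pi}\int_{\mathbb R}|H(-\tfrac\beta2+\mathrm i\omega)|^2d\omega .
$$

**Lemma 2 (Traffic bound).** Let $S$ be a set of Poisson channels, with rate matrix $\Lambda_S$. Let $A'$ be the mean matrix obtained by making these channels ideal, and let $-\zeta$ be an eigenvalue of $A'$. If $\max\{0,2\operatorname{Re}\zeta\}<\beta<\beta^*$, then

$$
\operatorname{tr}\Lambda_S\ge\beta\,|\beta-\zeta|^2/|\zeta|^2 .
$$

**Lemma 3 (after Kahan [10]).** Let $W$ and $Z$ be $m\times m$ matrices, with $W$ Hermitian. The spectral radius of $W+Z$ is at least $\|W\|-(1+2\lceil\log_2m\rceil)\|Z\|$.

**Lemma 4 (Realization).** Let $0<\mu_1<\dots<\mu_n$. Let $G$ be a real rational function whose finite poles are simple and lie among the $-\mu_l$. Suppose $G(0)=\lambda>0$ and $G(s)=s+\lambda+O(1/s)$ at infinity. Define the weights $w_l=\mu_l^{-1}\operatorname{Res}_{-\mu_l}G$. If

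$$
\sum_lw_l\mu_l>\Big(\sum_l|w_l|\Big)^2, \tag{7}
$$

then $G$ belongs to a single-channel system whose Hessian has eigenvalues $\mu_1,\dots,\mu_n$.

**Lemma 5 (Noise gain and replication).** Consider a single-channel system with $n$ agents, and let $\beta>0$ be such that $A+\beta/2$ is Hurwitz.

(a) If $\lambda\|H\|_\beta^2<1$, then $\beta^*\ge\beta$.

(b) Suppose $\beta\le\min\{\lambda/2,\|Q\|\}$ and $\lambda\|H\|^2_\beta<m^2/3$ for an integer $m\ge1$. Then some system with $mn$ scalar agents, the same $\mu$, and absolute row sums at most $3L$ has decay rate at least $\beta$.

## Appendix B: Proofs

### Proof of Lemma 1

(a) The first claim follows from Dynkin's formula. For the converse, $V(X(0))=\int_0^\infty\mathrm e^{\beta t}\,\mathbb E\|X(t)\|^2dt$ is a positive definite quadratic form with $\mathcal LV+\beta V=-\|X\|^2$. The Hurwitz property follows from $\|\mathbb EX\|^2\le\mathbb E\|X\|^2$.

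(b) With probability $\mathrm e^{-\lambda_kt}$, we have $z_k(t)=z_k(0)$.

(c) Take $\beta<\beta'<\beta^*$ and $V$ as in (a) for $\beta'$. Give the ideal channels rates at least $\theta$, and call their errors $e'$. Their jumps do not change $X$. Hence

$$
\mathcal L(V+\|e'\|^2)\le-\beta'V+O(\|X\|\|e'\|+\|e'\|^2)-\theta\|e'\|^2,
$$

with a constant independent of the new rates. For large $\theta$, Young's inequality bounds this by $-\beta(V+\|e'\|^2)$. ∎

### Proof of Lemma 2

*(Step 1) Two interpolation conditions.* Let $B_S$ consist of the columns of $B$ belonging to $S$, and put $h_S=B_S^\top\mathrm e^{At}B_S$. By (5), $\zeta\ne0$ and $\int_0^\infty h_S\,dt=\Lambda_S^{-1}$.

The matrix $A'$ is the principal submatrix of $A$ obtained by deleting the coordinates $e_S$. Pad its eigenvector with zeros to get $X_0$. Then $B_S^\top X_0=0$ and $(A+\zeta)X_0=B_Sb$ for some vector $b$. Since $A+\zeta$ is Hurwitz, $b\neq0$ and

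$$
\int_0^\infty\mathrm e^{\zeta t}h_S(t)\,b\,dt=-B_S^\top X_0=0 .
$$

*(Step 2) An energy bound.* Take $V=X^\top PX$ from Lemma 1(a). By (2), solutions of $\dot X=AX$ satisfy

$$
\frac d{dt}\big(\mathrm e^{\beta t}V\big)\le-\mathrm e^{\beta t}\sum_k\lambda_ke_k^\top P_ke_k .
$$

Start with $e_l=y$ and all other coordinates zero, and integrate:

$$
\sum_{k\in S}\lambda_k\int_0^\infty\mathrm e^{\beta t}\,\|P_k^{1/2}h_{kl}(t)y\|^2dt\le y^\top P_ly .
$$

Put $Y=\operatorname{diag}(P_k)_{k\in S}$, which commutes with $\Lambda_S$, and

$$
T=\Lambda_S^{1/2}Y^{1/2}h_SY^{-1/2}\Lambda_S^{1/2}.
$$

Summing the last inequality over $l\in S$ and over the columns $y$ of $\lambda_l^{1/2}P_l^{-1/2}$ gives $\int_0^\infty\mathrm e^{\beta t}\|T\|_{\mathrm F}^2\,dt\le\operatorname{tr}\Lambda_S$.

*(Step 3) Cauchy–Schwarz.* Let $\hat b$ be the unit vector along $\Lambda_S^{-1/2}Y^{1/2}b$, and let $\varphi=\hat b^*T\hat b$. Steps 1 and 2 give

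$$
\int_0^\infty\varphi\,dt=1,\qquad\int_0^\infty\mathrm e^{\zeta t}\varphi\,dt=0,\qquad\int_0^\infty\mathrm e^{\beta t}|\varphi|^2dt\le\operatorname{tr}\Lambda_S .
$$

For every $\tau\in\mathbb C$, therefore,

$$
1=\Big|\int_0^\infty\varphi\,(1-\tau\mathrm e^{\zeta t})\,dt\Big|^2\le\operatorname{tr}\Lambda_S\Big(\frac1\beta-2\operatorname{Re}\frac{\tau}{\beta-\zeta}+\frac{|\tau|^2}{\beta-2\operatorname{Re}\zeta}\Big).
$$

The minimum of the bracket over $\tau$ is

$$
\frac1\beta-\frac{\beta-2\operatorname{Re}\zeta}{|\beta-\zeta|^2}=\frac{|\zeta|^2}{\beta|\beta-\zeta|^2}.\qquad∎
$$

### Proof of Lemma 3

In a Schur basis, $W+Z=D+R$ with $D$ diagonal and $R$ strictly upper triangular. Since $W$ is Hermitian, $R$ is also the strictly upper part of $Z-Z^*$. Repeated halving of the index set splits this part into $\lceil\log_2m\rceil$ pieces. Each piece consists of submatrices with disjoint rows and columns, so its norm is at most $2\|Z\|$. Finally, $\|W\|\le\|D\|+\|R\|+\|Z\|$, and $\|D\|$ is the spectral radius. ∎

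### Proof of Lemma 4

Partial fractions give $G=s+\lambda+\sum_lw_l\mu_l/(s+\mu_l)$. The condition $G(0)=\lambda$ then gives $\sum_lw_l=0$.

Put $q=(\sum_lw_l\mu_l)^{1/2}$. On the open probability simplex, the function $t\mapsto\sum_lw_l^2/t_l$ has infimum $(\sum_l|w_l|)^2<q^2$ and is unbounded above. It therefore equals $q^2$ at some $t$.

The vectors $(\sqrt{t_l})_l$ and $(w_l/(q\sqrt{t_l}))_l$ are orthonormal. Take them as the first two rows of an orthogonal matrix $U$, and set $Q=U\operatorname{diag}(\mu_l)U^\top$. Then $Q_{21}=q$ and $Q_{21}U_{1l}U_{2l}=w_l$, as (6) requires. ∎

### Proof of Lemma 5

First consider any system of scalar agents whose Poisson channels all have rate $\lambda$. Suppose that $A+\beta/2$ is Hurwitz and that every column $h_k$ of $h$ satisfies

$$
\lambda\int_0^\infty\mathrm e^{\beta t}\|h_k\|^2dt<1. \tag{8}
$$

Let $P=\int_0^\infty\mathrm e^{\beta t}\mathrm e^{A^\top t}(\lambda BB^\top+\varepsilon I)\mathrm e^{At}dt$. For small $\varepsilon>0$, all $P_k\le1$. Then (2) gives $\mathcal LV+\beta V\le-\varepsilon\|X\|^2$, so $\beta^*\ge\beta$. This proves (a).

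For (b), let $\Pi_m$ be the $m\times m$ matrix with all entries $1/m$. Replace each agent by a cluster of $m$ agents, with Hessian

$$
\tilde Q=Q\otimes\Pi_m+\|Q\|\,I\otimes(I-\Pi_m).
$$

Its smallest eigenvalue is $\mu$, and its absolute row sums are at most $L+2\|Q\|\le3L$. Give rate $\lambda$ to the $m^2$ channels from cluster 1 to cluster 2, and keep all others ideal.

Between these clusters, the entries of $\tilde Q$ and $(s+\tilde Q)^{-1}$ are those of $Q$ and $(s+Q)^{-1}$ divided by $m$. Hence

$$
\tilde G=G\,\Pi_{m^2}+(s+\lambda)(I-\Pi_{m^2}).
$$

By (4), the only new eigenvalues of the mean matrix are $-\lambda$ and $-\|Q\|$, so the Hurwitz condition persists. The left side of (8) equals

$$
\frac{\lambda\|H\|_\beta^2}{m^2}+\Big(1-\frac1{m^2}\Big)\frac{\lambda}{2\lambda-\beta}<\frac13+\frac23 .\qquad∎
$$

### Proof of Theorem 1

(a) Let $\lambda$ be the common rate. If $\lambda\le2\mu$, apply Lemma 1(b). Otherwise, let $D\succeq\mu I$ be the block diagonal of $Q$. The matrix $F(s)=s+Q-\frac s{s+\lambda}(Q-D)$ is symmetric for $s\in[-\mu,0]$, and $F(0)\succ0$. For a unit eigenvector $u$ of $\mu$,

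$$
u^\top F(-\mu)u=\frac{\mu\,(\mu-u^\top Du)}{\lambda-\mu}\le0 .
$$

So $F$ is singular somewhere in $[-\mu,0)$. By (4), $A$ has an eigenvalue there, and Lemma 1(a) gives the claim.

(b) Changing the sign of a coordinate and of its copies preserves $\beta^*$. We may therefore assume $Q_{ij}\le0$ for $i\ne j$. By Perron–Frobenius, $\mu$ has an eigenvector $u\ge0$.

In the coordinates $(x,z)$, the mean matrix $\hat A$ has nonnegative off-diagonal entries, so $\mathrm e^{\hat At}\ge0$ entrywise. The vector $X_0=(u,Cu)$ satisfies $(\hat A+\mu)X_0=(0,\mu Cu)\ge0$. Hence $\mathrm e^{(\hat A+\mu)t}X_0$ is entrywise nondecreasing, and $\beta^*\le2\mu$.

(c) Around a cycle with an odd number of positive entries, the product of the numbers $-Q_{ij}u_iu_j$ is negative. So some channel has $w>0$. Label it $(1,2)$, and merge the terms of (6) with equal $\mu_l$. The eigenvalue $\mu$ has weight $w$.

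As $\lambda\to\infty$, each term with $w_l\ne0$ produces a simple zero of $G$ at

$$
s_l=-\mu_l-w_l\mu_l/\lambda+O(\lambda^{-2}),\qquad\text{with }1/G'(s_l)=O(\lambda^{-2}).
$$

By degree, there is one further zero. It is $s_0=-\lambda+O(1/\lambda)$, and $G'(s_0)\to1$. Since $\mu$ is simple, (4) shows that any other eigenvalue of $A$ equals some $-\mu_l<-\mu$.

Take $\beta=2\mu+\mu w/\lambda$. For large $\lambda$, all eigenvalues of $A$ lie to the left of $-\beta/2$, at distance at least $\mu w/(4\lambda)$. In the expansion $h(t)=\sum_l\mathrm e^{s_lt}/G'(s_l)$, each term with $l\ne0$ therefore has weighted norm $O(\lambda^{-3/2})$. The term $l=0$ has squared weighted norm $(1+o(1))/(2\lambda)$. Thus $\lambda\|H\|_\beta^2\to1/2$, and Lemma 5(a) applies. ∎

### Proof of Theorem 2

(a) Apply Lemma 2 with $S$ the set of all Poisson channels, so that $A'=-Q$ and $\zeta=\mu$. Then let $\beta\uparrow\beta^*$.

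(b) *(Step 1) The extremal function.* Choose $b>\beta$ with $\lambda=b\gamma^2$, where $\gamma=b/\mu-1>1$. Put $w_1=\gamma(b-\mu)(b-2\mu)/\mu$ and

$$
G_\infty(s)=\gamma\,\frac{(s+b)(s+b-\mu)}{s+\mu}=\lambda+\gamma s-\frac{w_1s}{s+\mu}.
$$

Its zeros lie to the left of $-b/2$. On the line $\operatorname{Re}s=-b/2$ we have $|s+\mu|=|s+b-\mu|$, so $\|1/G_\infty\|_b^2=1/(\gamma^2b)=1/\lambda$. Since $\beta<b$, it follows that $\lambda\|1/G_\infty\|^2_\beta<1$.

*(Step 2) Realization.* For large $\nu$, take the eigenvalues $\mu,\nu,\nu^2$ and the weights

$$
w_1,\qquad w_2=-(\gamma-1)\nu,\qquad w_3=-w_1-w_2 .
$$

The left side of (7) grows like $(\gamma-1)\nu^3$, and the right side is $O(\nu^2)$. By Lemma 4, there is a single-channel system with

$$
G_\nu(s)=\lambda+\gamma_\nu(s)\,s-\frac{w_1s}{s+\mu},\qquad\gamma_\nu(s)=1+\frac{(\gamma-1)\nu}{s+\nu}-\frac{w_3}{s+\nu^2}.
$$

*(Step 3) Passage to the limit.* On the half-plane $\operatorname{Re}s\ge-\beta/2$, we have $\gamma_\nu\to\gamma$ locally uniformly. Also, $\operatorname{Re}\gamma_\nu\ge1/2$ throughout this half-plane for large $\nu$. Hence $|G_\nu(s)|\ge|s|/4$ there, outside a fixed disc.

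Inside the disc, $(s+\mu)G_\nu$ converges uniformly to a function with no zero in the half-plane. By (4), $A+\beta/2$ is Hurwitz for large $\nu$. Dominated convergence gives $\|1/G_\nu\|_\beta\to\|1/G_\infty\|_\beta$, and Lemma 5(a) concludes the proof. ∎

### Proof of Theorem 3(a)

*(Step 1) Fast channels leave a slow eigenvalue.* Let $\theta=4\ell L$, and let $S$ be the set of channels with rate below $\theta$. Apply (5) to the matrix $A'$ of Lemma 2, in which all rates are at least $\theta$.

Rescale each error $e_{(j,i)}$ by $(\|Q_{ij}\|/L)^{1/2}$. In these coordinates, $EE^\top$ and $C^\top C$ are block diagonal, with norms at most $L^2$ and $1$. The second term of (5) thus has norm at most

$$
\sqrt{\kappa^2+1}\,\sqrt2/\theta\le2\kappa/\theta .
$$

By Lemma 3, the spectral radius of $(A')^{-1}$ is at least $1/\mu-2\ell\kappa/\theta=1/(2\mu)$. So $A'$ has an eigenvalue $-\zeta$ with $|\zeta|\le2\mu$.

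*(Step 2) Slow channels carry little traffic.* Suppose $4\mu<\beta<\beta^*$. Then $|\beta-\zeta|\ge\beta/2$, and Lemma 2 gives

$$
K\theta\ge\operatorname{tr}\Lambda_S\ge\beta^3/(16\mu^2).
$$

Hence $\beta^*\le4\mu(K\kappa\ell)^{1/3}$. This bound also holds if $\beta^*\le4\mu$.

*(Step 3) The bound $\beta^*\le4L$.* Suppose $4L<\beta<\beta^*$. By Lemma 1(b), $|\lambda_k/(s+\lambda_k)|\le2$ on the disc $|s|\le\beta/2$. Each block of $F(s)-sI$ is $Q_{ij}$ or $Q_{ij}\lambda_k/(s+\lambda_k)$. So $F$ is analytic on the disc, and $\|F(s)-sI\|\le2L<\beta/2$.

The homotopy $sI+\tau(F(s)-sI)$, $0\le\tau\le1$, is invertible on the boundary circle. By the argument principle, $\det F$ has $d$ zeros inside. By (4), this contradicts Lemma 1(a). ∎

### Proof of Theorem 3(b)

Throughout, implied constants depend only on $p$.

*(Step 1) Placing the poles.* Let $0<\eta\le1/6$ and $r\ge2\mu>0$. Define $\nu$ by $r^p=\eta\mu\nu^{p-1}$, so that $\nu\ge r$. Assume $\nu\le p^{-2}$, and put

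$$
G_0(s)=\frac{(s+r)^p(s+3)}{(s+\mu)\prod_{l=1}^{p-1}(s+l\nu)}.
$$

Then $\lambda_0:=G_0(0)=3\eta/(p-1)!\le1/2$. At infinity, $G_0=s+b+O(1/s)$, where

$$
b=3+pr-\mu-\nu p(p-1)/2\in[5/2,\,7/2].
$$

For $R\ge10$, define

$$
a=\frac{b-\lambda_0}{1-\lambda_0/R}\in[2,4],\qquad G(s)=G_0(s)\Big(1-\frac a{s+R}\Big).
$$

Then $\lambda:=G(0)$ lies in $[\lambda_0/2,\lambda_0]$ and equals $b-a$. Consequently, $G=s+\lambda+O(1/s)$.

*(Step 2) Realization.* Since $2\mu\le r\le\nu$, the weight of $G$ at $-\mu$ is $O(r^p/(\mu\nu^{p-1}))=O(1)$. At $-l\nu$, the residue is $O(\nu^p/\nu^{p-1})$, so that weight is also $O(1)$. The weight at $-R$ is $-aG_0(-R)/R=a+O(1/R)$.

These estimates are uniform in $R\ge10$, so (7) holds for some $R$ depending only on $p$. Fix this $R$. Lemma 4 gives a single-channel system with $p+1$ agents, smallest eigenvalue $\mu$ and $\|Q\|=R$. By (4),

$$
\det(s-A)=(s+r)^p(s+3)(s+R-a).
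$$

In particular, $A+r/2$ is Hurwitz.

*(Step 3) Noise gain.* On the line $\operatorname{Re}s=-r/2$, we have $|s+\mu|\le|s+r|$ and $|s+l\nu|\le|s+r|+p\nu$. Therefore

$$
|H(s)|=O\Big(\frac{1+(\nu/|s+r|)^{p-1}}{|s+3|}\Big),\qquad\|H\|_r^2=O(1+\nu^{2p-2}r^{3-2p}).
$$

Using $\lambda\le3\eta$ and the definition of $\nu$, we obtain a constant $c_1=c_1(p)$ such that

$$
\lambda\|H\|_r^2\le c_1\Big(\eta+\frac{r^3}{\eta\mu^2}\Big). \tag{9}
$$

*(Step 4) Choice of parameters.* Fix $\eta$ with $c_1\eta<1/6$, and set

$$
m=\Big\lfloor\frac n{p+1}\Big\rfloor,\qquad\mu=\frac{3(p+1)R}{\kappa_0},\qquad r=c\min\{(m\mu)^{2/3},\mu^{1/p}\}.
$$

Then $\nu^{p-1}\le c^p/\eta$. Choose $c=c(p)>0$ so small that $\nu\le\min\{p^{-2},\lambda_0/4\}$ and $c_1c^3/\eta<1/6$. The ratio $r/\mu$ has the order claimed in the theorem.

If $r<2\mu$, that order is bounded, and $Q=I$ suffices for small $c_p$.

If $r\ge2\mu$, Steps 1–3 apply. We have $r\le\nu\le\lambda/2$, and (9) gives $\lambda\|H\|_r^2<m^2/3$. Lemma 5(b) yields a system with $m(p+1)$ agents, $\kappa\le\kappa_0$ and $\beta^*\ge r$. Add isolated agents with $Q_{ii}=R$ until there are $n$. By Lemma 1(c), finite rates achieve $\beta^*\ge r/2$. ∎

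### Proof of Theorem 4

The three nonzero numbers $g_iu_i$ include two of equal sign. Relabel the agents so that $w:=g_1u_1g_2u_2>0$. Channel $(1,2)$ will have a rate $\lambda\in[w/2,2w]$, and we call its error $e_*$. The other five channels will have a common rate $\theta$, and we call their errors $e'$. Write

$$
U=[u\ \ v],\quad\xi=U^\top x,\quad a=g^\top x,\quad y=(a,e),\quad\delta=\sqrt{\mu/\nu}.
$$

Then $\mu=r\delta$ and $\nu=r/\delta$. The hypotheses give $\nu\le c$, $\delta\le\sqrt c$ and $r/\delta^2=(\nu^3/\mu)^{1/2}\le\sqrt c$. We first fix $\theta$ large and then take $c$ small. No constant below depends on $\mu$ or $\nu$.

*(Step 1) The fast variables.* Let $f=-\mu\xi_1u-\nu\xi_2v$, so that $\dot x=-ag+Ee+f$. Since $Q_{ij}=g_ig_j+O(\nu)$, between jumps we have

$$
\begin{aligned}
\dot a&=-a+g_1g_2^2e_*+O(\|e'\|+\nu\|y\|),\\
\dot e_*&=-g_1a+O(\|e'\|+\|f\|),\\
\dot e'&=O(\|y\|+\|f\|).
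\end{aligned}
$$

For $V_{\rm f}=a^2+g_2^2e_*^2+\|e'\|^2$, the leading terms in $ae_*$ cancel. Thus

$$
\mathcal LV_{\rm f}\le-2a^2-\lambda g_2^2e_*^2-\theta\|e'\|^2+O\big(\|y\|(\|e'\|+\|f\|+\nu\|y\|)\big),
$$

with a constant independent of $\theta$. For large $\theta$ and small $\nu$, there is $c_1>0$ such that

$$
\mathcal LV_{\rm f}\le-2c_1\|y\|^2+O(\|y\|\|f\|). \tag{10}
$$

*(Step 2) Tuning the rate.* Let $\psi=U^\top(x-E\Lambda^{-1}z)$. Since $\mathcal Lz=\Lambda e$, we have $\mathcal L\psi=-(\mu\xi_1,\nu\xi_2)$. The jumps of $\psi$ are $O(\|y\|)$. Moreover, $\psi=M\xi+O(\|y\|)$, where

$$
M=I-U^\top E\Lambda^{-1}CU=I-\frac{g_1g_2}\lambda\begin{bmatrix}u_2\\v_2\end{bmatrix}\begin{bmatrix}u_1&v_1\end{bmatrix}+O(\theta^{-1}+\nu).
$$

Orthogonality gives $u_1u_2+v_1v_2=-g_1g_2$. Up to errors $O(\theta^{-1}+\nu)$, therefore,

$$
M_{11}=1-w/\lambda,\qquad\Delta:=\det M=1+g_1^2g_2^2/\lambda .
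$$

For large $\theta$ and small $c$, we have $\Delta\ge1$ for all $\lambda\in[w/2,2w]$. The intermediate value theorem also gives a $\lambda$ in this interval with $M_{11}=\delta$. Fix these rates.

*(Step 3) The slow variables.* Put $\bar\xi=M^{-1}\psi=\xi+O(\|y\|)$ and $\pi=(\psi_1,\bar\xi_2)/\delta$. Then

$$
\bar\xi_1=\pi_1-M_{12}\pi_2,\qquad\bar\xi_2=\delta\pi_2,\qquad\pi_2=(\psi_2-M_{21}\pi_1)/\Delta .
$$

It follows that $\|f\|=O(r\|\pi\|+\nu\|y\|)$, that the jumps of $\pi$ are $O(\|y\|/\delta)$, and that

$$
\mathcal L\pi=-rJ\pi+O(\nu\|y\|),\qquad J=\begin{bmatrix}1&-M_{12}\\-M_{21}/\Delta&(1+M_{12}M_{21})/\Delta\end{bmatrix}.
$$

The matrix $J$ is bounded, with $\det J=1/\Delta$ and $\operatorname{tr}J=(1+\delta M_{22})/\Delta$. For small $c$, the matrix $-J$ thus lies in a fixed compact set of Hurwitz matrices. The solution $P$ of $J^\top P+PJ=I$ is therefore uniformly bounded and uniformly positive definite. Let $V_{\rm s}=\pi^\top P\pi$. Then

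$$
\mathcal LV_{\rm s}\le-r\|\pi\|^2+O\big(\nu\|\pi\|\|y\|+\delta^{-2}\|y\|^2\big). \tag{11}
$$

*(Step 4) Combination.* Apply Young's inequality to (10) and (11), using the bound on $\|f\|$ and $\nu^2/r\le\delta^{-2}$. For small $c$, this gives constants $c_2,c_3>0$ with

$$
\mathcal LV_{\rm f}\le-c_1\|y\|^2+c_2r^2\|\pi\|^2,\qquad\mathcal LV_{\rm s}\le-\frac r2\|\pi\|^2+\frac{c_3}{\delta^2}\|y\|^2 .
$$

Let $V=V_{\rm s}+V_{\rm f}/(4c_2r)$. For small $c$ we have $r/\delta^2\le c_1/(8c_2c_3)$, and so

$$
\mathcal LV\le-\frac r4\|\pi\|^2-\frac{c_1}{8c_2r}\|y\|^2\le-c_4rV
$$

for some $c_4>0$. Finally, $\|X\|^2=O(V)$ and $V=O\big((\delta^{-2}+r^{-1})\|X\|^2\big)=O(\|X\|^2/r)$. Dynkin's formula gives the stated estimate after decreasing $c$ once more. ∎
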